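\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\opt}{\theta^*}
\newcommand{\out}{\widehat{\theta}_T}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE\bf Stochastic optimization with sparse optima:\\[4pt]
Separating the noise from the Lipschitz constant}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the minimization of a nonsmooth, $\gamma$-strongly convex function in $d$ dimensions whose optimum is (approximately) $s$-sparse. The subgradients have entries bounded by $G$ and are observed with noise of level $\sigma$. Agarwal, Negahban and Wainwright obtained a squared error of order $(G^2+\sigma^2)s\log d/(\gamma^2T)$ from $T$ observations. We show that the dependence on $G$ can be improved by a polynomial factor. Once $T$ exceeds $s^2$ times a polylogarithmic factor, the squared error can be reduced to the order of
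\[
\frac{\sigma^2s\log(ed/s)}{\gamma^2T}+\frac{G^2s^2\log^3(dT)}{\gamma^2T^2}.
\]
In particular, exact subgradients give a $1/T^2$ rate without smoothness. The result follows from an oracle inequality that also covers approximate sparsity. When $\sigma\le G$ and $T\lesssim d$, we prove matching lower bounds for all randomized methods, up to constants for the first term and up to logarithms for the second term and for the approximation error. These results concern oracle complexity: the method does not run in polynomial time.
\end{abstract}

\section{Introduction}

The error of a stochastic optimization method has two sources. One is the noise in the observed subgradients. The other is that even an exact subgradient says little about a nonsmooth function. The classical analysis of mirror descent~\cite{NY} treats these alike, so that the noise level $\sigma$ and the Lipschitz constant $G$ enter through the sum $G^2+\sigma^2$. For general problems in high dimensions, both contributions are necessary.

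Sparse problems are usually analyzed in the same way. For a $\gamma$-strongly convex objective on $\R^d$, Agarwal, Negahban and Wainwright~\cite[Theorem 1]{ANW} proved that their RADAR algorithm satisfies, with probability $1-\delta$ and up to an iterated logarithm,
\begin{equation}\label{eq:radar}
\|\out-\opt\|_2^2\lesssim\frac{s}{\gamma^2T}\Big[(G^2+\sigma^2)\log d+\sigma^2\log\frac1\delta\Big]+\frac{\|\opt_{S^c}\|_1^2}{s}
\end{equation}
for any set $S$ of $s$ coordinates. Here $G$ and $\sigma$ are measured in the $\ell_\infty$-norm. Gaillard and Wintenberger~\cite{GW17,GW18} obtained related guarantees with exponential weights, including adaptive ones. For general nonsmooth strongly convex losses, their leading terms also contain the squared gradient bound. Leading terms that involve only the noise are known for least squares~\cite{ANW,GW17} and for smooth objectives~\cite{JKT,IBJP,IJLL}.

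Two other lines of work improve on mirror descent without smoothness. Stochastic cutting-plane methods~\cite{MOSZ} remove the polynomial dependence on the Lipschitz constant, but use a number of queries at least of order $d$. For exact oracles, an objective error of $\widetilde O(1/T)$ is attainable on the $\ell_1$-ball if the function is Lipschitz in the \emph{Euclidean} norm (see~\cite{MG} and the references there). In the setting of~\eqref{eq:radar}, that Lipschitz constant can be $G\sqrt d$. Thus both routes lose the logarithmic dependence on dimension.

The statistical lower bounds that support the optimality of~\eqref{eq:radar} account only for the term in $\sigma^2$. Is the term in $G^2$ also necessary? We show that it is not. For an $s$-sparse optimum, and ignoring logarithms, the correct contribution of the Lipschitz constant is $G^2s^2/(\gamma^2T^2)$, which is smaller by the factor $s/T$. We prove both the upper and the lower bound, and we determine how the gain disappears as the optimum becomes less sparse.

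Our method works in epochs, following~\cite{JN,ANW}, and thresholds the center of each epoch as in~\cite{GW17,JKT}. Within an epoch it maintains a distribution over candidate optima and queries the mean, in the spirit of the halving algorithm~\cite{Lit}. It uses a sparsity prior~\cite{RT,Ger} and a second-order surrogate loss~\cite{KvE,Win}. The closest precedent is~\cite[Sections 2.1 and 3.1]{GW18}, where second-order exponential weights are run on a grid, also at exponential cost. Restarting such a scheme is a natural route to a $1/T^2$ rate with exact subgradients. However, its bounds depend on the range and variance of the linearized losses, which scale with $\ell_1$-distances and cost an extra factor $s$ in each of our two terms.

Two ingredients remove these factors. First, the regularizer adds up the entropies of Maurey samples~\cite{Pis} of several sizes drawn from a candidate. Maurey sampling underlies margin bounds~\cite{SFBL} and aggregation bounds~\cite{RT}, and multiscale weights appear in~\cite{GG,CL}; here the samples serve to offset the few candidates that pull the mean far away. Second, the surrogate is a product of two independent observations, a debiasing device familiar from reinforcement learning~\cite{Bai}.

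\section{Problem set-up and algorithm description}

Let $\Omega\subseteq\R^d$ be closed and convex, and let $\opt$ minimize a convex function $f$ over $\Omega$. A bound $R_1\ge\|\opt\|_1$ is known. A call to the oracle at $\theta\in\Omega$ returns $\nabla f(\theta)+e$, where $\nabla f(\theta)$ is a fixed choice of subgradient and $e$ is noise. We are allowed $T$ calls. Given a sparsity level $s\in\{1,\dots,d\}$ and a failure probability $\delta\in(0,1)$, write
\[
L=\log\frac{24d}{s\delta}\qquad\text{and}\qquad\Lambda=\log\frac{24dT}{\delta}.
\]
We use $\Ball_1(R)$ for the $\ell_1$-ball of radius $R$, and $z_\pm=\max\{\pm z,0\}$. The letters $c,c_0,c_1,\dots$ denote positive universal constants, and $\lesssim$ hides such a constant.

\subsection{Algorithm description}

\paragraph{One epoch.} An epoch takes an estimate $w$, a radius $r$, a length $n$ and a confidence parameter $\omega$. Let $y$ keep the $2s$ entries of $w$ of largest magnitude (all entries if $2s>d$). With $G,\gamma,\sigma$ as in Section~\ref{sec:cond}, set
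\begin{equation}\label{eq:par}
\begin{gathered}
R=12\sqrt s\,r,\qquad h=(G+480\sigma\sqrt s)\,r\sqrt\Lambda+\gamma r^2,\qquad
\varepsilon=\min\Big\{\frac r{\sqrt s},\ \frac hG\sqrt{\frac{\log 4d}{n}}\Big\},\\
\nu=2\sigma R/h,\qquad \lambda=1+\nu\sqrt{n/\omega},\qquad B=2^{12}.
\end{gathered}
\end{equation}
The candidates for $\opt-y$ form the finite set $U=\varepsilon\mathbb Z^d\cap\Ball_1(R)$, with the prior
\[
\mu(u)\propto\prod_{j:\,u_j\ne0}\frac{\varepsilon^2}{4d\,u_j^2}.
\]
For $u\in U$, let $p_u$ be the distribution on the $2d$ vertices of $\Ball_1(R)$ that gives the vertex with $j$th entry $\pm R$ the mass
\[
\frac{(u_j)_\pm}{R}+\frac{1-\|u\|_1/R}{2d}.
\]
Its mean is $u$. For a distribution $\pi$ on $U$, let $Q_m\pi=\sum_u\pi(u)\,p_u^{\otimes m}$, and let $H_m(\pi)$ be the relative entropy of $Q_m\pi$ with respect to the uniform distribution on $m$-tuples of vertices. The function $H_m$ is convex and takes values in $[0,m\log2d]$. Our regularizer is
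\begin{equation}\label{eq:Phi}
\Phi(\pi)=B\,\KL\pi\mu+\lambda H_2(\pi)+4B\sum_{k\ge0:\,4^k\le s}2^kH_{m_k}(\pi),\qquad m_k=\lceil s4^{-k}\rceil.
\end{equation}
For $t=1,\dots,n$, perform the following steps.
\begin{enumerate}
\item Let $\pi_t$ minimize $\sum_{t'<t}\E_{u\sim\pi}\,\ell_{t'}(u)+\Phi(\pi)$, and let $x_t$ be the mean of $\pi_t$.
\item Let $\theta_t$ be a point of $\Omega$ nearest to $y+x_t$ in the $\ell_1$-norm. Let $\chi_t$ be a subgradient at $y+x_t$ of the $\ell_1$-distance to $\Omega$.
\item Call the oracle twice at $\theta_t$. Add $G\chi_t$ to each answer, obtaining $g_t$ and $g_t'$.
\item Define the loss
\[
\ell_t(u)=\Big(1-\frac{\ip{g_t}{x_t-u}}h\Big)_+\Big(1-\frac{\ip{g'_t}{x_t-u}}h\Big)_+ .
\]
\end{enumerate}
The epoch returns the average $w^+$ of the Euclidean projections of $\theta_1,\dots,\theta_n$ onto the Euclidean ball of radius $r$ around $w$. In particular, $\|w^+-w\|_2\le r$ always. The treatment of the constraint in steps 2 and 3 follows Cutkosky and Orabona~\cite{CO}.

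\paragraph{The schedule.} Given a target accuracy $\rho>0$, let $K$ be the least positive integer with $2^{K-1}\rho\ge R_1$. Start from $w_1=0$. For $i=1,\dots,K$, obtain $w_{i+1}$ from $w_i$ by an epoch with
\begin{equation}\label{eq:sched}
r_i=2^{K-i}\rho,\qquad n_i=\Big\lceil\frac{T}{16\cdot2^{K-i}}\Big\rceil+\lceil c_1s\Lambda\rceil,\qquad\omega_i=\min\{L+K-i,\ \Lambda\}.
\end{equation}
The output is $\out=w_{K+1}$.

\subsection{Conditions}\label{sec:cond}

The following conditions involve known constants $G,\gamma>0$ and $\sigma\ge0$.

\begin{assumption}[Bounded subgradients]\label{as:lip}
For all $\theta\in\Omega$, $\|\nabla f(\theta)\|_\infty\le G$.
\end{assumption}

\begin{assumption}[Strong convexity toward the optimum]\label{as:sc}
For all $\theta\in\Omega$, $\ip{\nabla f(\theta)}{\theta-\opt}\ge\frac\gamma2\|\theta-\opt\|_2^2$.
\end{assumption}

\begin{assumption}[Sub-Gaussian coordinates]\label{as:noise}
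Conditionally on everything preceding a call, its noise satisfies $\E\exp(ze_j)\le\exp(z^2\sigma^2/2)$ for all $z\in\R$ and all $j$.
\end{assumption}

If the conditions hold only on $\Omega\cap\Ball_1(R_1)$, we replace $\Omega$ by this set. Assumption~\ref{as:lip} is the Lipschitz condition of~\cite{ANW}, in the form used in their proofs. Assumption~\ref{as:sc} follows from their local strong convexity. Their noise condition $\E\exp(\|e\|_\infty^2/\sigma^2)\le\exp(1)$ implies Assumption~\ref{as:noise} with $\sqrt2\sigma$ in place of $\sigma$. By Jensen's inequality, Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:subg}
\E\exp(\ip ez)\le\exp(\sigma^2\|z\|_1^2/2)
\end{equation}
for every vector $z$ determined before the call.

\subsection{Some illustrative examples}

The distinction between $G$ and $\sigma$ matters when $\sigma\ll G$, as in the following cases.

\begin{example}[Mini-batches]\label{ex:batch}
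Consider classification with the hinge loss and features bounded by one. If each call averages the subgradients of $b$ fresh samples, Assumptions~\ref{as:lip} and~\ref{as:noise} hold with $G=1$ and $\sigma=1/\sqrt b$. At a fixed confidence level, the bound~\eqref{eq:radar} improves by at most a constant factor as $b$ grows.
\end{example}

\begin{example}[Exact penalties]
Suppose that $f$ is an expected loss plus a large multiple of a nonsmooth penalty, such as the largest violation in a family of constraints. If a separation routine supplies exact subgradients of the penalty, its weight increases $G$ and leaves $\sigma$ unchanged.
\end{example}

\section{Main results and their consequences}

We first state the upper bound and specialize it to several notions of sparsity. We then give the lower bound.

\subsection{Faster rates for Lipschitz losses}

\subsubsection{Main theorem and some remarks}

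The smallest admissible target accuracy is
\[
\rho_T=\frac{c_1}\gamma\bigg[\sigma\sqrt{\frac{sL}T}+(G+\sigma\sqrt s)\,\frac{s\Lambda^{3/2}}T\bigg].
\]

\begin{theorem}\label{thm:upper}
There are universal constants $c_0,c_1\ge1$ with the following property. Suppose that Assumptions~\ref{as:lip}--\ref{as:noise} hold, that $\rho\ge\rho_T$, and that $T\ge8c_1Ks\Lambda$. Then the method makes at most $T$ oracle calls. With probability at least $1-\delta$, for every $S\subseteq\{1,\dots,d\}$ of cardinality $s$,
\begin{equation}\label{eq:main}
\|\out-\opt\|_2\le c_0\bigg[\rho+\|\opt_{S^c}\|_1\Big(\frac1{\sqrt s}+\frac G{\gamma\rho}\sqrt{\frac{\log4d}T}\Big)\bigg].
\end{equation}
\end{theorem}

If $\sigma=0$ or $T\ge s^2\Lambda^3$, then
\begin{equation}\label{eq:rhoT}
\rho_T^2\lesssim\frac{\sigma^2sL}{\gamma^2T}+\frac{G^2s^2\Lambda^3}{\gamma^2T^2}.
\end{equation}
Up to logarithms, $T\ge s^2\Lambda^3$ is also the range in which RADAR completes an epoch, provided that $\Omega\supseteq\Ball_1(R_1)$. Indeed, some vertex of this ball is at Euclidean distance at least $R_1$ from $\opt$, and Assumptions~\ref{as:lip} and~\ref{as:sc} at that vertex give $G\ge\gamma R_1/4$. The first epoch of RADAR has length at least of order $s^2G^2\log d/(\gamma R_1)^2\gtrsim s^2\log d$.

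\subsubsection{Some illustrative corollaries}

In each corollary, the conditions of Theorem~\ref{thm:upper} are assumed for the stated $\rho$, and the conclusion holds with probability at least $1-\delta$.

\begin{corollary}[Exact sparsity]\label{cor:exact}
Let $\opt$ be $s$-sparse, and suppose that $\sigma=0$ or $T\ge s^2\Lambda^3$. With $\rho=\rho_T$,
\[
\|\out-\opt\|_2^2\lesssim\frac{\sigma^2s\,[\log(ed/s)+\log(1/\delta)]}{\gamma^2T}+\frac{G^2s^2\Lambda^3}{\gamma^2T^2}.
\]
\end{corollary}

With an exact oracle, the dependence of the number of calls on the accuracy $\rho$ therefore falls from $sG^2/(\gamma\rho)^2$ to $sG/(\gamma\rho)$, up to logarithms. In Example~\ref{ex:batch}, under Assumption~\ref{as:sc} and with $N=bT$ samples in total, the statistical rate $sL/(\gamma^2N)$ is reached with $\widetilde O(\sqrt{sN}+s^2)$ batches. The bound~\eqref{eq:radar} requires about $N$ batches.

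\begin{corollary}[Approximate sparsity]\label{cor:approx}
\leavevmode
\begin{itemize}
\item[(a)] Let $T\ge s^2\Lambda^3$ and $\rho=\rho_T+(G/\gamma)\sqrt{s\log(4d)/T}$. For every $S$ of cardinality $s$,
\[
\|\out-\opt\|_2^2\lesssim\frac{s\,(G^2\log4d+\sigma^2L)}{\gamma^2T}+\frac{\|\opt_{S^c}\|_1^2}s.
\]
\item[(b)] Suppose that $\sigma=0$ or $T\ge s^2\Lambda^3$, and that $\|\opt_{S^c}\|_1\le\tau$ for some $S$ of cardinality $s$. With $\rho^2=\rho_T^2+(G\tau/\gamma)\sqrt{\log(4d)/T}$,
\[
\|\out-\opt\|_2^2\lesssim\frac{\sigma^2sL}{\gamma^2T}+\frac{G^2s^2\Lambda^3}{\gamma^2T^2}+\frac{G\tau}\gamma\sqrt{\frac{\log4d}T}+\frac{\tau^2}s.
\]
\item[(c)] Suppose that $\sigma=0$ and $\sum_j|\opt_j|^q\le A_q$ for some $q\in(0,1]$. Take $s=\lceil T^{3q/(2+2q)}\rceil$, assumed at most $d$, and $\tau=A_q^{1/q}s^{1-1/q}$ in part (b). Then
\[
\|\out-\opt\|_2^2\le C(G,\gamma,q,A_q)\,\Lambda^3\,T^{-(2-q)/(1+q)}.
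\]
\end{itemize}
\end{corollary}

Part (a) recovers~\eqref{eq:radar} as one tuning of Theorem~\ref{thm:upper}, with no iterated logarithm. For exact oracles and every $q<1$, part (c) improves on the rate $T^{-(2-q)/2}$ of~\cite[Corollary 2]{ANW}. We do not claim that the exponent in part (c) is optimal.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
Let $s\ge3$, $s^2\log d\le T\le d/67$, $0\le\sigma\le G$ and $0\le\tau\le G/(4\gamma)$. Put $R_1=G/(2\gamma)$ and $\Omega=\Ball_1(R_1)$. For every randomized method making $T$ calls, there are a $\gamma$-strongly convex function and an oracle satisfying Assumptions~\ref{as:lip}--\ref{as:noise}, with $\|\opt_{S^c}\|_1\le\tau$ for some $S$ of cardinality $s$, such that with probability at least $1/4$,
\begin{equation}\label{eq:lower}
\|\out-\opt\|_2^2\ge c\bigg[\frac{\sigma^2s\log(ed/s)}{\gamma^2T}+\frac{G^2s^2}{\gamma^2T^2\log T}+\frac{G\tau}{\gamma\sqrt{T\log T}}\bigg].
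\end{equation}
\end{theorem}

The first term is the usual statistical bound. The other two hold even for exact oracles that also return function values.

On this class $K\lesssim\log T$, so the conditions on $T$ in Corollary~\ref{cor:approx}(b) hold once $T$ exceeds a constant multiple of $s^2\Lambda^3$. For $\tau\le sG/(\gamma\sqrt T)$, the term $\tau^2/s$ is dominated by the term before it. In this range the minimax squared error at a fixed, sufficiently high confidence level is therefore
\[
\widetilde\Theta\Big(\frac{\sigma^2s}{\gamma^2T}+\frac{G^2s^2}{\gamma^2T^2}+\frac{G\tau}{\gamma\sqrt T}\Big).
\]
At the upper end of the range of $\tau$, this is the rate in~\eqref{eq:radar}. This explains why~\eqref{eq:main} has a tuning parameter: a guarantee whose only approximation term is $\|\opt_{S^c}\|_1^2/s$ must also contain a term of order $sG^2/(\gamma^2T)$, up to logarithms.

\section{Proofs of main results}

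The upper bound follows by iterating a guarantee for one epoch. We state that guarantee here and prove it in Appendix~\ref{app:epoch}.

\subsection{Convergence within a single epoch}

\begin{proposition}\label{prop:epoch}
Suppose that Assumptions~\ref{as:lip}--\ref{as:noise} hold, $2n\le T$ and $L\le\omega\le\Lambda$. Suppose also that $\|w-\opt\|_2\le r$ and $\tau:=\|\opt_{S^c}\|_1\le\sqrt s\,r$, where $|S|=s$. With probability at least $1-4e^{-\omega}$, conditionally on the history before the epoch,
\begin{equation}\label{eq:epoch}
\|w^+-\opt\|_2^2\le\frac{c_2}\gamma\bigg[\sigma r\sqrt{\frac{s\omega}n}+\frac{hs\Lambda}n+G\tau\sqrt{\frac{\log4d}n}\bigg].
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}}

The number of calls is $2\sum_in_i\le T/4+6c_1Ks\Lambda\le T$. It suffices to treat a set $S$ that minimizes $\tau=\|\opt_{S^c}\|_1$. Define
\[
X=\frac{G\tau}\gamma\sqrt{\frac{\log4d}T}\qquad\text{and}\qquad\bar r=\max\Big\{\frac\tau{\sqrt s},\ \frac{32c_2X}\rho\Big\}.
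\]
Consider an epoch with $r_i\ge\bar r$ and $\|w_i-\opt\|_2\le r_i$, and write $j=K-i$. We have $r_i=2^j\rho$, $\omega_i\le2^jL$ and $n_i\ge\max\{2^{-j}T/16,\ c_1s\Lambda\}$. Hence the right side of~\eqref{eq:epoch}, divided by $r_i^2$, is at most
\[
c_2\bigg[\frac{4\sigma}{\gamma\rho}\sqrt{\frac{sL}T}+\frac{16(G+480\sigma\sqrt s)s\Lambda^{3/2}}{\gamma\rho T}+\frac1{c_1}\bigg]+\frac{4c_2X}{\rho\,r_i}.
\]
Since $\rho\ge\rho_T$, the first part is at most $1/8$ when $c_1$ is large enough. The second is at most $1/8$ because $r_i\ge\bar r$. Thus $\|w_{i+1}-\opt\|_2\le r_i/2$, except with conditional probability $4e^{-\omega_i}$. These probabilities sum to at most $4(2e^{-L}+Ke^{-\Lambda})\le\delta$.

Put $r_{K+1}=\rho/2$. Let $i^*$ be the first $i\le K$ with $r_i<\bar r$, or $K+1$ if there is none. Since $\|w_1-\opt\|_2\le R_1\le r_1$, induction gives
\[
\|w_{i^*}-\opt\|_2\le r_{i^*}\le\max\{\bar r,\rho\}
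\]
with probability at least $1-\delta$. As in~\cite{ANW}, the remaining epochs cannot move the estimate far: their total displacement is at most $\sum_{i\ge i^*}r_i\le2r_{i^*}$. Therefore $\|\out-\opt\|_2\le3\max\{\bar r,\rho\}$, which implies~\eqref{eq:main}.\qed

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:approx}}

Corollary~\ref{cor:exact} combines~\eqref{eq:main} and~\eqref{eq:rhoT}. In Corollary~\ref{cor:approx}(a), the coefficient of $\|\opt_{S^c}\|_1$ inside the brackets of~\eqref{eq:main} is at most $2/\sqrt s$, and $s^2\Lambda^3/T^2\le1/T$. In part (b), $\rho^2=\rho_T^2+X$ implies $X/\rho\le\rho$, so the error is at most a constant times $\rho+\tau/\sqrt s$.

For part (c), let $S$ index the $s$ largest entries of $\opt$ in magnitude. Every other entry has magnitude at most $(A_q/s)^{1/q}$, so $\|\opt_{S^c}\|_1\le A_q(A_q/s)^{(1-q)/q}=\tau$. Both $s^2/T^2$ and $\tau/\sqrt T$ are of order $T^{-(2-q)/(1+q)}$, and $\tau^2/s$ is of smaller order.\qed

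\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove a lower bound for each term of~\eqref{eq:lower} separately. The last two come from one construction, which is given in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $1\le k\le T\le d/67$ and $M=65T$, and let
\[
0<a\le a_k:=\frac{Gk}{500\gamma M\log M},\qquad r^2=\frac{Gak}{32\gamma M}.
\]
For every randomized method making $T$ calls, there are a $\gamma$-strongly convex $f:\R^d\to\R$ and an exact value and subgradient oracle such that:
\begin{itemize}
\item[(i)] all subgradients on $\Ball_1(G/(2\gamma))$ have $\ell_\infty$-norm at most $G$;
\item[(ii)] the minimizer is $\opt=(\pm r/2,\theta')$, where $\theta'$ is $2k$-sparse and $\|\theta'\|_2^2\le10a^2\log M\le3r^2/4$;
\item[(iii)] $\|\out-\opt\|_2\ge r/2$ with probability at least $1/4$.
\end{itemize}
\end{proposition}

Note that $r\le Gk/(100\gamma M)$ and $\|\opt\|_2\le r$ in this proposition.

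\paragraph{The second term.} Take $k=\lfloor(s-1)/2\rfloor\ge s/4$ and $a=a_k$. Then $\opt$ is $s$-sparse, and $\|\opt\|_1\le\sqrt s\,r\le R_1$ because $T\ge s^2$. Moreover, $r^2\gtrsim G^2s^2/(\gamma^2T^2\log T)$.

\paragraph{The third term.} For $\tau>0$, take $k=T$ and $a=\min\{a_T,\ \tau/\sqrt{20T\log M}\}$. Then $\|\theta'\|_1\le\sqrt{2T}\|\theta'\|_2\le\tau$ and $\|\opt\|_1\le r/2+\tau\le R_1$. Since $\tau\le G/(4\gamma)$ and $\log M\lesssim T$, we have $a\gtrsim\tau/\sqrt{T\log T}$. Hence $r^2\gtrsim G\tau/(\gamma\sqrt{T\log T})$.

\paragraph{The first term.} Let $\sigma>0$. We use the sparse Varshamov--Gilbert lemma~\cite[Chapter 4]{RH}: for $s\le d/8$, there is a set $\mathcal P\subset\{0,1\}^d$ of vectors with $s$ ones, pairwise at Hamming distance at least $s/2$, with $\log|\mathcal P|\ge\frac s8\log(1+\frac d{2s})$. Under our conditions $\log|\mathcal P|\ge2\log2$. Define $b>0$ by $b^2=\log(1+\frac d{2s})/(64T)$, so that $b\le1/(8s)$.

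For $z\in\mathcal P$, let $\opt=\sigma bz/(2\gamma)\in\Omega$ and $f(\theta)=\frac\gamma2\|\theta-\opt\|_2^2$. The oracle returns $\gamma\theta-\sigma Y/2$, where the $Y_j\in\{-1,1\}$ are independent with means $bz_j$. All three assumptions hold, and the noise is bounded by $\sigma$. The method learns only $T$ independent copies of $Y$. The relative entropy between their laws under two elements of $\mathcal P$ is at most $2sTb^2\le\frac14\log|\mathcal P|$. By Fano's inequality, any estimate of a uniformly chosen $z$ errs with probability at least $1/4$. Distinct optima are at squared distance at least $s\sigma^2b^2/(8\gamma^2)$, which gives the first term.\qed

\section{Discussion}

With a sparse optimum, noise and nonsmoothness are resolved at different speeds: their contributions to the squared error decay as $s/T$ and $s^2/T^2$. The gain over~\eqref{eq:radar} is substantial when $\sigma\ll G$. When $\sigma$ and $G$ are comparable, Theorem~\ref{thm:lower} confirms that RADAR is essentially optimal.

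The main open question is computational. RADAR takes $O(d)$ operations per call, whereas step 1 of our method is a convex program of exponential size. For an exactly sparse optimum, the proof is unchanged if $U$ is restricted to $3s$-sparse vectors, and the program then has size $(dT)^{O(s)}$. We do not know whether time polynomial in $d$, $s$ and $T$ is possible. We also leave open the exact logarithmic factors in the terms involving $G$, and the minimax rate for noisy oracles when $T<s^2\Lambda^3$.

\appendix

\section{Proofs for convergence within a single epoch}\label{app:epoch}

Throughout this appendix we assume the hypotheses of Proposition~\ref{prop:epoch} and condition on the history before the epoch. Write $u^*=\opt-y$ and $\bar g_t=\nabla f(\theta_t)+G\chi_t$, so that $g_t=\bar g_t+e_t$ and $g_t'=\bar g_t+e_t'$. We have $\|\bar g_t\|_\infty\le2G$. Define the affine functions
\[
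\zeta_t(u)=\frac{\ip{\bar g_t}{x_t-u}}h,\qquad\xi_t(u)=\frac{\ip{e_t}{x_t-u}}h,\qquad\xi'_t(u)=\frac{\ip{e'_t}{x_t-u}}h,
\]
and let $\bar\xi_t$ be $\xi_t$ clipped to $[-1,1]$. The function $\zeta_t$ is determined before the calls of round $t$, and $\E_{\pi_t}\zeta_t=0$. We write $\E_t$ for expectation given the history before these calls.

The subgradient inequality for the distance function gives $\ip{\chi_t}{y+x_t-\opt}\ge\|y+x_t-\theta_t\|_1$. Together with Assumptions~\ref{as:lip} and~\ref{as:sc}, this yields
\begin{equation}\label{eq:margin}
\zeta_t(u^*)\ge\frac{\ip{\nabla f(\theta_t)}{\theta_t-\opt}}h\ge\Delta_t:=\min\Big\{\frac{\gamma\|\theta_t-\opt\|_2^2}{2h},\ \frac12\Big\}.
\end{equation}
By~\eqref{eq:subg}, for each $u\in\Ball_1(R)$ the variables $\xi_t(u)$ and $\xi_t'(u)$ are conditionally sub-Gaussian with parameter $\nu\le1/20$. Let $\mathcal E$ be the event that all noise vectors of the epoch have $\ell_\infty$-norm at most $2\sigma\sqrt\Lambda$. Then $\Prob(\mathcal E^c)\le2dTe^{-2\Lambda}\le e^{-\omega}$. By~\eqref{eq:par},
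\begin{equation}\label{eq:small}
|\xi_t(u)|\le\tfrac1{10}\quad\text{and}\quad|\xi'_t(u)|\le\tfrac1{10}\qquad\text{on $\mathcal E$, for all $t$ and all $u\in\Ball_1(R)$.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:epoch}}

We use three lemmas. The first bounds the total gain $\sum_t(1-\ell_t)$ of any distribution.

\begin{lemma}\label{lem:regret}
On $\mathcal E$, outside an event of probability at most $2e^{-\omega}$, every distribution $\pi$ on $U$ satisfies
\[
\sum_{t=1}^n\E_\pi(1-\ell_t)\le\Phi(\pi)+(B+2)\omega+4\nu\sqrt{n\omega}.
\]
\end{lemma}

The second represents $u^*$ by a distribution with a small regularizer. Let $N=3s+\lceil\tau/\varepsilon\rceil$.

\begin{lemma}\label{lem:round}
There is a distribution $\pi^\circ$ on $U$, determined before the epoch, with mean $u^*$, such that $\E_{\pi^\circ}\ip z{u-u^*}^2\le N\varepsilon^2\|z\|_\infty^2$ for all $z\in\R^d$, and
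\[
\Phi(\pi^\circ)\lesssim s\Lambda+N\log4d+\nu\sqrt{n\omega}.
\]
\end{lemma}

The third shows that this distribution gains whenever the query is far from $\opt$.

\begin{lemma}\label{lem:gain}
On $\mathcal E$, outside an event of probability at most $e^{-\omega}$,
\[
\sum_{t=1}^n\E_{\pi^\circ}(1-\ell_t)\ge\sum_{t=1}^n\Delta_t-12N\log4d-4\nu\sqrt{n\omega}-\omega.
\]
\end{lemma}

Since $\omega\le\Lambda$, the lemmas give
\[
\sum_t\Delta_t\lesssim s\Lambda+N\log4d+\nu\sqrt{n\omega}
\]
with probability at least $1-4e^{-\omega}$. From~\eqref{eq:par} and $\tau\le\sqrt s\,r$,
\[
N\log4d\le5s\log4d+\frac{G\tau}h\sqrt{n\log4d}\qquad\text{and}\qquad h\nu=24\sigma\sqrt s\,r.
\]
The ball of radius $r$ around $w$ contains $\opt$. So the projection of $\theta_t$ onto it is at squared distance at most $\min\{\|\theta_t-\opt\|_2^2,4r^2\}$ from $\opt$. As $h\ge\gamma r^2$, this is at most $8h\Delta_t/\gamma$. By convexity, $\|w^+-\opt\|_2^2\le\frac{8h}{\gamma n}\sum_t\Delta_t$, and~\eqref{eq:epoch} follows.\qed

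\subsection{Proof of Lemma~\ref{lem:regret}}

The usual analysis of exponential weights needs $\zeta_t$ to be bounded below by a constant. Here we only have $|\zeta_t|\le4GR/h\le48\sqrt s$ on $\Ball_1(R)$. The last sum in~\eqref{eq:Phi} compensates for this, through the following function. For $u\in U$, let $\bar v_k$ be the average of $m_k$ independent draws from $p_u$, and put
\[
P_t(u)=4B\sum_{k\ge0:\,4^k\le s}2^k\,\Prob_{\bar v_k}\big[\zeta_t(\bar v_k)\le-2^{k+9}\big].
\]

\begin{lemma}\label{lem:levels}
For all $u\in U$, we have $0\le P_t(u)\le\frac12(\zeta_t(u))_-^2+1/T$. If $\zeta_t(u)\le-B/4$, then $P_t(u)\ge4|\zeta_t(u)|$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_t(u)$. Every vertex $v$ satisfies $|\ip{\bar g_t}v|/h\le24\sqrt{s/\Lambda}$. By Hoeffding's inequality, each of the events $\pm(\zeta_t(\bar v_k)-\zeta)\ge2^{k+8}$ has probability at most
\[
\exp\Big(-\frac{m_k4^{k+8}\Lambda}{1152\,s}\Big)\le e^{-56\Lambda}.
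\]
The levels with $2^{k+8}\ge\zeta_-$ therefore contribute at most $2^{15}\sqrt s\,e^{-56\Lambda}\le1/T$ to $P_t(u)$. The weights $2^{k+14}$ of the other levels sum to at most $128\zeta_-$. Such levels exist only if $\zeta_->256$, and then $128\zeta_-\le\zeta_-^2/2$.

If $\zeta\le-B/4=-2^{10}$, choose $k\ge0$ with $2^{k+10}\le|\zeta|<2^{k+11}$. Since $|\zeta|\le48\sqrt s$, we have $4^k\le s$. The probability at this level is at least $1/2$, so $P_t(u)\ge2^{k+13}\ge4|\zeta|$.
\end{proof}

\paragraph{Step 1: Reduction to one round.} Let $F_t(\pi)=\sum_{t'<t}\E_\pi(1-\ell_{t'})-\Phi(\pi)$, which is maximized by $\pi_t$. The distribution $\pi_t$ has full support, because $\KL\pi\mu$ has inward derivative $-\infty$ at the boundary of the simplex and the other terms of $\Phi$ are finite and convex. First-order optimality gives $F_t(\pi)=F_t(\pi_t)-D_t(\pi)$, where $D_t$ is the Bregman divergence of $\Phi$:
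\[
D_t(\pi)=B\,\KL\pi{\pi_t}+\lambda\,\KL{Q_2\pi}{Q_2\pi_t}+4B\sum_k2^k\,\KL{Q_{m_k}\pi}{Q_{m_k}\pi_t}.
\]
Hence $\max F_{t+1}-\max F_t=\Gamma_t:=\max_\pi\{\E_\pi(1-\ell_t)-D_t(\pi)\}$. Since $\max F_1\le0$, every $\pi$ satisfies
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^n\E_\pi(1-\ell_t)\le\Phi(\pi)+\sum_{t=1}^n\Gamma_t.
\end{equation}

\paragraph{Step 2: Splitting the gain.} Define a function on $U$ and a function on pairs of vertices by
\[
a_t=\begin{cases}2\zeta_t-\frac12\zeta_t^2-\zeta_t(\xi_t+\xi_t')&\text{if }\zeta_t\le3/4,\\[2pt]5/4&\text{otherwise,}\end{cases}
\qquad q_t(v,v')=\xi_t(v)+(1-\bar\xi_t(v))\,\xi'_t(v').
\]
Let $\bar q_t(u)$ be the mean of $q_t$ under $p_u^{\otimes2}$. On $\mathcal E$ the clipping is inactive, so $\bar q_t=\xi_t+\xi_t'-\xi_t\xi_t'$. By~\eqref{eq:small}, $|\bar q_t|\le1/4$.

Where $\zeta_t\le3/4$, both factors of $\ell_t$ are positive, and expanding the product gives $1-\ell_t=a_t+\bar q_t-\zeta_t^2/2$. Where $\zeta_t>3/4$, we have $1-\ell_t\le1\le a_t+\bar q_t$. By Lemma~\ref{lem:levels}, in both cases
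\begin{equation}\label{eq:split}
1-\ell_t\le a_t+\bar q_t-P_t+1/T\qquad\text{on }\mathcal E.
\end{equation}

We now pair each part of~\eqref{eq:split} with one term of $D_t$, using the variational inequality $\E_p\phi-\kappa\,\KL p{p'}\le\kappa\log\E_{p'}e^{\phi/\kappa}$ for $\kappa>0$. At level $k$, take $\kappa=4B2^k$ and $\phi=-\kappa\ind\{\zeta_t(\bar v_k)\le-2^{k+9}\}$. If this event has probability $z$ under $Q_{m_k}\pi_t$, the resulting bound is $\kappa\log(1-(1-e^{-1})z)\le-\kappa z/2$. The levels together thus contribute at most $-\frac12\E_{\pi_t}P_t$. It follows that on $\mathcal E$,
\begin{equation}\label{eq:Gamma}
\Gamma_t\le B\log Z_t-\tfrac12\E_{\pi_t}P_t+\lambda\log Z_t'+1/T,
\end{equation}
where $Z_t=\E_{\pi_t}e^{a_t/B}$ and $Z_t'=\E_{Q_2\pi_t}e^{q_t/\lambda}$.

\paragraph{Step 3: Exponential moments.} The expectations in this step are not conditioned on $\mathcal E$. Fix $u\in U$ and write $\zeta=\zeta_t(u)$ and $z=2\zeta/B$. We claim that
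\begin{equation}\label{eq:mgf}
\E_t\,e^{a_t(u)/B}\le1+z+\frac{P_t(u)}{2B}.
\end{equation}
If $\zeta>3/4$, this follows from $e^{5/(4B)}\le1+3/(2B)$. Otherwise, sub-Gaussianity of the two calls gives
\[
\E_t\,e^{a_t(u)/B}\le\exp\Big(z-\frac{\zeta^2}{2B}+\frac{\zeta^2\nu^2}{B^2}\Big)\le e^{z-z^2}.
\]
For $z\ge-1/2$, this is at most $1+z$. For $z<-1/2$, it is at most $1$, while $P_t(u)/(2B)\ge|z|$ by Lemma~\ref{lem:levels}. This proves~\eqref{eq:mgf}. Averaging over $\pi_t$ and using $\E_{\pi_t}\zeta_t=0$, we obtain
\[
\E_tZ_t\le\exp\big(\E_{\pi_t}P_t/(2B)\big).
\]
Next, since $|1-\bar\xi_t|\le2$, integrating first over $e_t'$ and then over $e_t$ gives $\E_tZ_t'\le\exp(3\nu^2/\lambda^2)$.

The running products of $Z_t\exp(-\E_{\pi_t}P_t/(2B))$ and of $Z_t'\exp(-3\nu^2/\lambda^2)$ are therefore nonnegative supermartingales. By Markov's inequality, with probability at least $1-2e^{-\omega}$,
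\[
\sum_t\big(B\log Z_t-\tfrac12\E_{\pi_t}P_t\big)\le B\omega\qquad\text{and}\qquad\sum_t\lambda\log Z_t'\le\frac{3n\nu^2}\lambda+\lambda\omega\le\omega+4\nu\sqrt{n\omega}.
\]
Combining these bounds with~\eqref{eq:ftrl} and~\eqref{eq:Gamma}, and using $n/T\le\omega$, proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

Keep the entries of $\opt$ in $S$ and its $s$ largest entries outside $S$. The discarded entries have magnitude at most $\tau/s$, so their squared Euclidean norm is at most $\tau^2/s\le r^2$. As $y$ is a best $2s$-sparse approximation of $w$, we get $\|y-w\|_2\le2r$ and $\|u^*\|_2\le3r$. The set $J=S\cup\operatorname{supp}(y)$ satisfies $|J|\le3s$ and $\|u^*_{J^c}\|_1\le\tau$.

Form $u^0$ by rounding the entries of $u^*$ in $J$ toward zero to multiples of $\varepsilon$, and setting the others to zero. The remainder $b=u^*-u^0$ has $\|b\|_1\le3s\varepsilon+\tau\le N\varepsilon$. Let $V_1,\dots,V_N$ be independent. Each equals $\varepsilon\operatorname{sign}(b_j)$ times the $j$th basis vector with probability $|b_j|/(N\varepsilon)$, and zero with the remaining probability. Let $\pi^\circ$ be the law of $u=u^0+\sum_iV_i$.

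The claims about the mean and the variance are immediate. Since $\varepsilon\le r/\sqrt s$, we have $N\varepsilon\le4s\varepsilon+\tau\le5\sqrt s\,r$. Hence
\[
\|u\|_1\le3\sqrt{3s}\,r+5\sqrt s\,r\le R\qquad\text{and}\qquad\E_{\pi^\circ}\|u\|_2^2\le9r^2+N\varepsilon^2\le14r^2.
\]
In particular, $\pi^\circ$ is supported on $U$. We bound the three parts of $\Phi(\pi^\circ)$ in turn.

The normalizing constant of $\mu$ is at most $(1+\sum_{m\ne0}(4dm^2)^{-1})^d\le\exp(1)$. For $u$ in the support of $\pi^\circ$, we have $\sum_{j\notin J}|u_j|/\varepsilon\le N$. Also, $\log(4dm^2)\le m\log4d$ for integers $m\ge1$, and $R/\varepsilon\le12s\sqrt n$ because $h\ge Gr$. Therefore
\[
\KL{\pi^\circ}\mu\le\E_{\pi^\circ}\log\frac1{\mu(u)}\le1+3s\log\frac{4dR^2}{\varepsilon^2}+N\log4d\lesssim s\Lambda+N\log4d.
\]
Next, by Jensen's inequality, the relative entropy of $p_u$ with respect to the uniform distribution is at most $\log(2d\sum_vp_u(v)^2)\le\log(2+4d\|u\|_2^2/R^2)$. Convexity of $H_2$ and concavity of the logarithm give
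\[
H_2(\pi^\circ)\le2\log\Big(2+\frac{56\,d\,r^2}{R^2}\Big)\le2\log\frac{3d}s\le2\omega.
\]
Thus $\lambda H_2(\pi^\circ)\le2\Lambda+2\nu\sqrt{n\omega}$. Finally, $m_k\le2s4^{-k}$, so the last sum in~\eqref{eq:Phi}, with its factor $4B$, is at most $16Bs\log2d$.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}

Let $\eta_t(u)=\zeta_t(u)-\zeta_t(u^*)$. By Lemma~\ref{lem:round} and the choice of $\varepsilon$,
\[
\E_{\pi^\circ}\eta_t=0\qquad\text{and}\qquad\E_{\pi^\circ}\eta_t^2\le\frac{4NG^2\varepsilon^2}{h^2}\le V:=\frac{4N\log4d}n.
\]
Put $\alpha=1-\Delta_t-\eta_t-\xi_t$ and $\alpha'=1-\Delta_t-\eta_t-\xi_t'$. By~\eqref{eq:margin}, $\ell_t\le\alpha_+\alpha'_+$. On $\mathcal E$ we also have
\[
\alpha_+\alpha'_+\le\alpha\alpha'+\eta_t^2.
\]
This is clear unless $\alpha$ and $\alpha'$ have opposite signs. In that case,~\eqref{eq:small} gives $|\alpha\alpha'|\le(\alpha-\alpha')^2/4\le1/100$, while the negativity of one of them forces $\eta_t>2/5$.

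Average over $\pi^\circ$ and use $1-(1-\Delta_t)^2\ge\Delta_t$. On $\mathcal E$, this gives
\[
\E_{\pi^\circ}(1-\ell_t)\ge\Delta_t-2V+W_t+W_t',
\]
where
\[
W_t=\E_{\pi^\circ}\big[(1-\Delta_t-\eta_t)\,\xi_t\big]\qquad\text{and}\qquad W'_t=\E_{\pi^\circ}\big[(1-\Delta_t-\eta_t-\bar\xi_t)\,\xi'_t\big].
\]
Each of $W_t$ and $W_t'$ is the inner product of the noise of one call with a vector determined before that call. That vector has $\ell_1$-norm at most $(2+\sqrt V)\,2R/h$. By~\eqref{eq:subg} and the Chernoff bound over the $2n$ calls, with probability at least $1-e^{-\omega}$,
\[
\sum_t(W_t+W'_t)\ge-2(2+\sqrt V)\,\nu\sqrt{n\omega}\ge-4\nu\sqrt{n\omega}-nV-\omega.
\]
The last step uses $\nu\le1$. Since $3nV=12N\log4d$, the lemma follows.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

As in the classical lower bounds of~\cite{NY}, the objective contains a maximum of affine functions that the oracle reveals slowly. Here there are many more affine functions than nonzero entries of the optimum. We obtain them by writing the identity matrix as a matrix of rank at most $k$ plus a matrix with small entries.

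\paragraph{The construction.} Draw independently a uniform sign $\beta$, uniform vectors $z_1,\dots,z_M\in\{-1,1\}^k$, and a uniform $k$-element subset $A$ of $\{1,\dots,M\}$. Let $\kappa=\sqrt{6\log(M)/k}$. Call the draw \emph{good} if
\[
|\ip{z_i}{z_j}|\le k\kappa\quad\text{for all }i\ne j,\qquad\text{and}\qquad\Big\|\sum_{j\in A}z_j\Big\|_2^2\le16k^2.
\]
By the inequalities of Hoeffding and Markov, the draw fails to be good with probability at most $1/M+1/16$.

In $\R\times\R^k\times\R^M$, padded with zeros to dimension $d$, define
\[
\opt=\Big(\frac{\beta r}2,\ \frac ak\sum_{j\in A}z_j,\ a\kappa\ind_A\Big),\qquad
v_i=\Big(0,\ z_i,\ \Big(-\frac{\ip{z_i}{z_j}}{k\kappa}\ind\{j\ne i\}\Big)_{j=1}^M\Big).
\]
Then $\ip{v_i}\opt=a\ind\{i\in A\}$. For a good draw, $\|v_i\|_\infty\le1$, and the part $\theta'$ of $\opt$ after the first coordinate satisfies
\[
\|\theta'\|_2^2\le a^2(16+6\log M)\le10a^2\log M\le3r^2/4,
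\]
where the last step uses $a\le a_k$. In particular, $\|\opt\|_2\le r$.

Let $\bar v$ be the average of the $v_i$, and let $\phi_i(x)=\ip{v_i-\bar v}x$. Put $D=ak/M$, so that $GD/4=8\gamma r^2$. Define
\begin{align*}
F(x)&=\max_i\big(\phi_i(x)-a\ind\{i\in A\}\big),\\
f(x)&=\frac\gamma2\|x\|_2^2+\max\Big\{\frac G4F(x),\ \ \gamma(2r\|x\|_2-10r^2),\ \ -\gamma(\ip\opt x+7r^2)\Big\}.
\end{align*}
Let $f_0$ be the same function with the third entry of the maximum deleted. It does not depend on $\beta$.

\paragraph{Properties of a good draw.} The function $f$ is $\gamma$-strongly convex. The three entries of the maximum have subgradients of $\ell_\infty$-norm at most $G/2$, since $\|v_i-\bar v\|_\infty\le2$ and $2\gamma r\le G/2$. This proves (i).

At $x=\opt$ we have $F=-D$. The first entry then equals $-8\gamma r^2$, the second is at most $-8\gamma r^2$, and the third is at least $-8\gamma r^2$. The third entry thus attains the maximum, and $0\in\partial f(\opt)$. This proves (ii).

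Finally, suppose that $f(x)\ne f_0(x)$. Then the third entry exceeds the second, which forces $\|x\|_2\le3r$. The third entry is therefore at most $-4\gamma r^2$. Since it also exceeds the first,
\begin{equation}\label{eq:unlock}
f(x)\ne f_0(x)\quad\Longrightarrow\quad F(x)\le-D/2.
\end{equation}

\paragraph{Running the method on $f_0$.} For any draw, good or not, answer a query $x$ as follows. Sort the indices by decreasing $\phi_i(x)$, breaking ties by index. Test them in this order for membership in $A$, stopping at the first nonmember. The maximum defining $F(x)$ is attained at a tested index. So the value and a subgradient of $f_0$ can be computed by a fixed rule from $x$, the vectors $z_j$ and the outcomes of the tests.

Given the $z_j$ and the randomness of the method, the tests of new indices are draws without replacement from an urn with $k$ members and $M-k$ nonmembers. Each query ends as soon as it meets a nonmember. The number of distinct members found in $T$ queries is thus at most the number of members drawn before the $T$th nonmember. The latter has mean $Tk/(M-k+1)\le k/64$. With probability at least $15/16$, fewer than $k/4$ members are found.

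On this event, no query has $F(x)\le-D/2$. Indeed, such a query has $\phi_i(x)\le-D/2$ for $i\notin A$, and $\phi_i(x)\le a$ for $i\in A$. Since $\sum_i\phi_i(x)=0$, at least $(M-k)D/(2a)\ge k/4$ indices have $\phi_i(x)>0$. All of them are members, and all are tested before the first nonmember.

\paragraph{Conclusion.} Let the oracle for $f$ give the above answer wherever $f=f_0$, and any valid answer elsewhere. This is legitimate because $f\ge f_0$. If the draw is good and fewer than $k/4$ members are found, then by~\eqref{eq:unlock} the runs on $f$ and on $f_0$ coincide.

The output of the run on $f_0$ is independent of $\beta$. Its first coordinate is therefore at distance at least $r/2$ from $\beta r/2$ with probability at least $1/2$. Consequently, with probability at least
\[
\frac12-\frac1{65}-\frac1{16}-\frac1{16}>\frac14,
\]
the draw is good and the run on $f$ has error at least $r/2$. By averaging, some good draw satisfies (iii).\qed

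\end{document}
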